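# Two-Sided Likelihood Bounds for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL divergence from the data to a score-based diffusion model is at most the likelihood-weighted score matching loss plus a prior mismatch. This bound and its recent refinements square the score error at every instant, and they can stay large while the divergence tends to zero. We show that the error may be averaged along the noising trajectory before it is squared. The resulting bound contains the original one and its gradient refinement as limits, and its constant depends neither on the dimension nor on the smoothness of the network. For bounded errors we also identify a squared seminorm of the error that, together with the prior mismatch, bounds the largest KL divergence over noise levels from above *and below*. The two agree within a factor $C(1+B)^2$ for every model, where $B$ is the time integral of the squared sup norm of the error. No weaker seminorm can control this divergence.

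## 1 Introduction

Score-based diffusion models [2] learn the scores of progressively noised data and use them in a reverse-time stochastic differential equation (SDE). Song, Durkan, Murray and Ermon [1] proved that a suitably weighted score matching loss bounds the KL divergence from the data to the model, up to the mismatch of the prior. Their theorem makes score matching a form of approximate maximum likelihood, and the same change of measure underlies much of the convergence theory for these models [3].

The theorem compares laws of whole trajectories, so it can be loose for the samples. Two refinements are known. Khelifa, Turner and Venkataramanan [4] discard the solenoidal part of the score error. Dupuis et al. [5] discount errors at high noise when the model satisfies log-Sobolev inequalities. Both still add up squared errors over time. They therefore charge for errors that cancel along a trajectory, and neither has a converse.

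We prove bounds that account for this cancellation. The first replaces the score error by its moving average along the noising process, and allows unbounded errors through a tail term. The second, for bounded errors, replaces it by the linear response of the marginals. This second bound comes with a matching lower bound for every data distribution and every model, with no smallness condition on the error.

A one-dimensional example shows the size of the gain. For an error of amplitude $M\ge1$ and frequency $k\to\infty$, the earlier bounds stay away from zero. Our first bound is of order $M^4/k^2$, which is the true order of the divergence.

## 2 Score-based diffusion models

### 2.1 Perturbing the data

Let $p$ be a density on $\mathbb R^D$, and let $x(0)\sim p$ evolve on $[0,T]$ by
$$dx=f(x,t)\,dt+g(t)\,dw,$$
where $g$ is continuous and nonzero. Write $p_t$ for the density of $x(t)$.

We measure time by the accumulated noise variance $\int_0^t g^2$. This replaces $f$ by $f/g^2$, leaves the model unchanged, and turns the likelihood weighting $g(t)^2dt$ of [1] into $dt$. From now on, $g\equiv1$.

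### 2.2 Sampling with a learned score

Given a network $s_\theta$ and a prior density $\pi$, the model solves
$$d\hat x=[f(\hat x,t)-s_\theta(\hat x,t)]\,dt+d\bar w,\qquad \hat x(T)\sim\pi,$$
backward in time. Let $q_t$ be the law of $\hat x(t)$, and let $p_\theta^{\rm SDE}=q_0$. We write
$$e_t=s_\theta(\cdot,t)-\nabla\log p_t,\qquad L(t)=\operatorname{Lip}f(\cdot,t)+\operatorname{Lip}\nabla\log p_t .$$
The regularity assumptions in Appendix A are in force throughout.

## 3 Existing bounds on the likelihood

The expected negative log-likelihood equals $D_{\rm KL}(p\|p_\theta^{\rm SDE})$ plus the entropy of the data, so we work with the divergence. Let $\|a_t\|_2$ denote the norm of $a_t$ in $L^2(p_t)$. Theorem 1 of [1] states that
$$D_{\rm KL}(p\|p_\theta^{\rm SDE})\le \mathcal J_{\rm SM}+D_{\rm KL}(p_T\|\pi),\qquad \mathcal J_{\rm SM}=\frac12\int_0^T\|e_t\|_2^2\,dt.\tag{1}$$

Define the weighted divergence of a vector field, in the sense of distributions, by
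$$\delta a_t=-p_t^{-1}\nabla\cdot(p_ta_t)=-\nabla\cdot a_t-a_t\cdot\nabla\log p_t .$$
Call $a$ *solenoidal* if $\delta a=0$, and let $\Pi$ project onto the orthogonal complement of the solenoidal fields. The refinement in [4], stated there for $\pi=p_T$, replaces $\mathcal J_{\rm SM}$ by
$$\mathcal J_{\rm grad}=\frac12\int_0^T\|\Pi e_t\|_2^2\,dt .$$

Applied on $[t,T]$, each of these bounds also controls $D_{\rm KL}(p_t\|q_t)$. Both are thus upper bounds on
$$D_{\max}=\sup_{0\le t\le T}D_{\rm KL}(p_t\|q_t).$$

## 4 Bounding the likelihood with averaged score errors

### 4.1 Bounding the KL divergence with a moving average

Fix $0<\eta\le1/4$. An *$\eta$-window* is an $\eta$-Lipschitz function $\ell$ on $[0,T]$ with $\ell(0)=0$, $\ell>0$ on $(0,T]$, and $\ell(t)L(t)\le\eta$. The moving average of a field $a$ along the noising process is
$$\bar a(t)=\frac1{\ell(t)}\int_t^TK(t,s)\,a_s(x(s))\,ds,\qquad K(t,s)=\exp\Big(-\int_t^s\frac{dr}{\ell(r)}\Big).$$
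Define
$$\mathcal J_{\rm avg}(a)=\frac12\int_0^T\mathbb E|\bar a(t)|^2dt,\qquad 
\mathcal J_{\rm tail}=\frac12\int_0^T\mathbb E_{p_t}\Big(|e_t|-\frac{\eta^2}{\sqrt{\ell(t)}}\Big)_+^2dt .$$

**Theorem 1.** *Let $\ell$ be an $\eta$-window. Let $\tilde e$ be any square-integrable field with $\delta\tilde e=\delta e$, for example $e$ or $\Pi e$. Then*
$$D_{\rm KL}(p\|p_\theta^{\rm SDE})\le C_\eta\Big(\sqrt{\mathcal J_{\rm avg}(\tilde e)}+2\sqrt{\mathcal J_{\rm tail}}\Big)^2+D_{\rm KL}(p_T\|\pi),\qquad C_\eta=\frac{(1+2\eta)^2}{(1-\eta)(1-3\eta)^2}.\tag{2}$$

*Sketch of proof.* The proof of (1) compares the model with the curve $p_t$. We compare it with a curve $(1+u_t)p_t$ that follows the rapid fluctuations of the model. A nonlinear cutoff keeps $|u|\le\eta$, and damping at rate $1/\ell$ returns the curve to $p$ at $t=0$. The extra drift needed to follow this curve is controlled by the averaged error and the tail. ∎

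Theorem 1 contains both bounds of Section 3. Lemma 1 below gives $\mathcal J_{\rm avg}(\Pi e)\le(1-\eta/2)^{-2}\mathcal J_{\rm grad}$. Take $\ell=\min\{\eta t,\ell_0\}$, let $\ell_0\to0$ to remove the tail, and then let $\eta\to0$. It follows that the infimum of (2) is at most $\mathcal J_{\rm grad}+D_{\rm KL}(p_T\|\pi)$.

If $|e|\le M$ and $L(t)\le L$, the window $\ell=\min\{\eta t,\ \eta/L,\ \eta^4/M^2\}$ has no tail term. This window does not shrink when the network oscillates faster.

The averaged loss is controlled by a negative Sobolev norm of the error.

**Corollary 1.** *For every measurable family of $C^1$ functions $\psi_t$,*
$$\mathcal J_{\rm avg}(\tilde e)\le3\int_0^T\Big(\|\tilde e_t-\nabla\psi_t\|_2^2+\frac{\|\psi_t\|_2^2}{\ell(t)}\Big)dt .$$

For an energy-based network $s_\theta=\nabla\log\tilde p_t$, the integrand can be made equal to
$$\min\Big\{\|e_t\|_2^2,\ \ell(t)^{-1}\operatorname{Var}_{p_t}\log(\tilde p_t/p_t)\Big\}.$$
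Accurate energies therefore give an accurate model even when the score error is only bounded.

### 4.2 Bounding the KL divergence from both sides

We next ask how far any bound of this kind can be lowered. Define the *linear response* and its loss by
$$v_t(x)=\mathbb E\Big[\int_t^T\delta e_s(x(s))\,ds\ \Big|\ x(t)=x\Big],\qquad \mathcal J_{\rm lin}=\frac12\sup_{t}\|v_t\|_2^2 .$$
This is a squared seminorm of $e$, and $\mathcal J_{\rm lin}\le\mathcal J_{\rm grad}\le\mathcal J_{\rm SM}$ (Appendix A.4).

**Theorem 2.** *Suppose $|e_t(x)|\le M(t)$ for all $x$, and $B=\int_0^TM(t)^2dt<\infty$.*

*(a) For a universal constant $C$,*
$$\frac{\mathcal J_{\rm lin}+D_{\rm KL}(p_T\|\pi)}{C(1+B)^2}\ \le\ D_{\max}\ \le\ C(1+B)^2\mathcal J_{\rm lin}+4D_{\rm KL}(p_T\|\pi).$$

*(b) If $\pi=p_T$ and $B\le1/6$, then for every $t\in[0,T]$,*
$$\Big|D_{\rm KL}(p_t\|q_t)-\tfrac12\|v_t\|_2^2\Big|\le38\sqrt B\,\mathcal J_{\rm lin}.$$

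*Sketch of proof.* We compare both $v$ and $q/p-1$ with a bounded corrector $u$. A comparison in $L^2$ would lose a factor exponential in $B$. For (a) we use a convex function whose second derivative has small support, which removes the feedback term in Grönwall's inequality. For (b) we bound a fourth-order divergence by $B$ times a second-order one. ∎

The constants involve no dimension, no Lipschitz constant and no functional inequality. The remainder in (b) is relative to $\mathcal J_{\rm lin}$ itself, however small this is compared with $\mathcal J_{\rm SM}$. The theorem also shows that no weaker seminorm will do.

**Corollary 2.** *Let $\pi=p_T$. Let $\mathcal N$ be a functional on bounded errors, Lipschitz in $x$, with $\mathcal N(\varepsilon e)=\varepsilon^2\mathcal N(e)$. If $D_{\max}\le\mathcal N(e)$ for all such errors with $B\le1$, then $\mathcal N\ge\mathcal J_{\rm lin}$.*

To see this, apply Theorem 2(b) to $\varepsilon e$, divide by $\varepsilon^2$, and let $\varepsilon\to0$.

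### 4.3 Related work

The closest upper bounds are those of [4] and [5]. Ref. [5] also shows that (1) is essentially tight in the worst case, whereas Theorem 2 is tight model by model. Ref. [6] examines the growth of the score error term with the horizon.

The linear response is a known object. Ref. [8] studies the leading term of the sampling error for small score errors, and [7] gives a perturbative $\chi^2$ lower bound through the part of the error visible at the endpoint. Our contribution is an equivalence whose error is purely multiplicative and which holds for every finite $B$.

Galeati and Ling [9] prove pathwise stability of SDEs in negative Sobolev norms of the drift, with constants that depend on the dimension and on unweighted norms of both drifts. Altschuler and Chewi [10] capture cancellation in KL divergence through couplings, under Lipschitz and regularity conditions on the transition kernels.

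Several of our tools are borrowed. The link between time averages and $H^{-1}$ norms goes back to Kipnis and Varadhan [11], and correctors come from homogenization [12]. Lemma 2 uses Bismut's integration by parts. Lemma 4 is a form of the entropy inequality of [13].

## 5 Testing the bounds on a travelling wave

A travelling wave gives a diffusing particle a net drift that is quadratic in the amplitude. This is the stochastic Stokes' drift of Jansons and Lythe [14], and it limits how much averaging is allowed.

**Theorem 3.** *Let $D=1$, $T=2$, $f=-x/2$ and $p=\pi=\mathcal N(0,1)$. For fixed $M\ge1$, let*
$$e_t(x)=M\cos(kx+k^2t/2)\,\mathbf 1_{[1,2]}(t).$$
*Let $\ell=\min\{\eta t,\ell_0\}$ with $0<\ell_0\le2\eta/3$. Then $\mathcal J_{\rm avg}(e)\le 3M^2/(k^2\ell_0)$, and as $k\to\infty$,*
$$\mathcal J_{\rm SM}=\mathcal J_{\rm grad}\to\frac{M^2}4,\qquad \liminf k^2D_{\rm KL}(p\|p^{\rm SDE}_\theta)\ge\frac{M^4}{100},\qquad \limsup k^2\mathcal J_{\rm lin}\le72M^2 .$$

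*Sketch of proof.* Itô's formula applied to the first two harmonics of the wave gives an effective drift $M^2/(2k)$. A bounded test function detects it. ∎

We draw four conclusions.

1. The bounds of [1] and [4] do not tend to zero. Neither does the log-Sobolev bound of [5]. Its weights stay bounded below, because a log-Sobolev constant is at least the variance and the variances of $q_t$ tend to $1$.
2. With $\eta=1/4$ and $\ell_0=\eta^4/M^2$, Theorem 1 gives $O(M^4/k^2)$. This is the correct order in both $M$ and $k$.
3. The window length $1/M^2$ has the optimal order. Suppose the threshold in $\mathcal J_{\rm tail}$ were raised to $A/\sqrt\ell$ with $A\ge1$. Taking $M=A/\sqrt{\ell_0}$ would force the constant in (2) to be at least $A^2/300$.
4. Here $B=M^2$, so the factor in the upper bound of Theorem 2(a) must grow at least linearly in $B$.

## 6 Conclusion

The likelihood bound of [1] remains valid, with a constant close to one and a tail term, when the score error is averaged before it is squared. For bounded errors, the linear response and the prior mismatch determine the largest KL divergence over noise levels up to a factor polynomial in $B$.

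**Limitations.** The new losses involve the true score, and we give no denoising estimator for them. The lower bound in Theorem 2(a) concerns all noise levels together. The best exponent of $B$ in its upper bound lies between $1$ and $2$, and we have not determined it. The quantities $M$ and $B$ use the Euclidean norm and may be large for high-dimensional data. We do not recover the high-noise discount of [5], and we do not treat the probability flow ODE or discretization.

## References

[1] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[2] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[4] N. Khelifa, R. Turner, R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179.

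[5] B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, U. Simsekli. Tightening the score matching gap for diffusion models. ICML, 2026. arXiv:2607.04442.

[6] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.

[7] N. Khelifa, R. Turner, R. Venkataramanan. Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601.

[8] Y. Cao, J. Chen, Y. Luo, X. Zhou. Exploring the optimal choice for generative processes in diffusion models. NeurIPS, 2023.

[9] L. Galeati, C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670.

[10] J. Altschuler, S. Chewi. Shifted composition III: local error framework for KL divergence. arXiv:2412.17997.

[11] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys., 1986.

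[12] A. Bensoussan, J.-L. Lions, G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. 1978.

[13] V. Bogachev, M. Röckner, S. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. J. Funct. Anal., 2016.

[14] K. Jansons, G. Lythe. Stochastic Stokes drift. Phys. Rev. Lett., 1998.

[15] U. Haussmann, É. Pardoux. Time reversal of diffusions. Ann. Probab., 1986.

[16] D. Nualart. *The Malliavin Calculus and Related Topics*. 2nd ed., 2006.

[17] D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. Electron. J. Probab., 2016.

[18] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

## A Proofs

**Notations.** A field inside an expectation is evaluated along the true process. For fields and processes, put
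$$\|a\|^2=\int_0^T\mathbb E|a_t|^2dt,\qquad \|a\|_*=\sup_t\|a_t\|_2.$$
Let $\mathcal H$ be the space of fields with $\|a\|<\infty$, and let $\langle\cdot,\cdot\rangle$ be the associated inner product. For matrices, $|\cdot|$ is the Frobenius norm. Conditional expectations are taken in jointly measurable versions. The letter $C$ denotes universal constants.

**Assumptions.**

1. The density $p$ has a finite second moment.
2. For every $t$, $p_t$ is positive and $C^2$, and $f(\cdot,t)$ is $C^1$.
3. The fields $f$, $\nabla\log p_t$ and $s_\theta$ are measurable, and are Lipschitz and of linear growth in $x$, uniformly in $t$.
4. The reversed process $X_\tau=x(T-\tau)$ solves $dX=b_\tau(X)\,d\tau+dW$, where $b_\tau=\nabla\log p_{T-\tau}-f(\cdot,T-\tau)$ and $W$ is a Brownian motion in the filtration of $X$.

Assumption 4 is the time reversal theorem [15], as used in [1]. The only addition to the assumptions of [1] is that $p_t$ is $C^2$ for $t>0$, which is automatic for affine $f$. We do not need the Novikov and tail conditions of [1].

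We use three standard results.

**(F1) Clark–Ocone formula [16].** Let $dY=\beta_s(Y)\,ds+dW$, where $\beta_s$ is $C^1$ with uniformly bounded gradient and linear growth. Let $\partial_sJ_{rs}=\nabla\beta_s(Y_s)J_{rs}$ with $J_{rr}=I$. For $\phi\in C_b^1$, the function $P_{rs}\phi(y)=\mathbb E[\phi(Y_s)\mid Y_r=y]$ is in $C_b^1$, and
$$\nabla P_{rs}\phi(Y_r)=\mathbb E[J_{rs}^{\mathsf T}\nabla\phi(Y_s)\mid\mathcal F_r],\qquad \phi(Y_s)=P_{ts}\phi(Y_t)+\int_t^s\nabla P_{rs}\phi(Y_r)\cdot dW_r .$$

**(F2) Superposition principle [17, Theorem 2.5].** Suppose a weakly continuous curve of probability measures $(\rho_\tau)_{\tau\le S}$ solves $\partial_\tau\rho=\frac12\Delta\rho-\nabla\cdot(\beta\rho)$ in distributions, with $\int_0^S\!\int|\beta|\,d\rho_\tau d\tau<\infty$. Then $dY=\beta\,d\tau+dW$ has a weak solution with these marginals.

**(F3) Föllmer's inequality [18, Proposition 1].** If $\xi$ is progressively measurable, the KL divergence from the law of $W+\int_0^\cdot\xi\,d\tau$ to Wiener measure is at most $\frac12\mathbb E\int|\xi|^2d\tau$.

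### A.1 Averaging along the noising process

**Lemma 1.** *Let $a\in\mathcal H$ and $m_t(x)=\ell(t)\,\mathbb E[\bar a(t)\mid x(t)=x]$.*

*(a) $(1-\eta/2)\|\bar a\|^2\le\langle a,\bar a\rangle$. In particular, $(1-\eta/2)\|\bar a\|\le\|a\|$.*

*(b) $\|\delta m/\sqrt\ell\|\le\frac32\|\bar a\|$.*

*Proof.* (a) Along each path, $(\ell\bar a)'=\bar a-a$ and $\bar a(T)=0$. Hence
$$\big(\tfrac12\ell|\bar a|^2\big)'=(1-\ell'/2)|\bar a|^2-a\cdot\bar a .$$
The integral of the left side over $[\epsilon,T]$ is nonpositive. Take expectations, use Cauchy–Schwarz to bound $\bar a$ uniformly in $\epsilon$, and let $\epsilon\to0$.

(b) First let $a$ be smooth with compact support, so that $m_t\in C_b^1$. Apply (F1) to the noising process. The stochastic Fubini theorem and the identity $K(t,s)=K(t,r)K(r,s)$ give
$$\ell(t)\bar a(t)-m_t(x(t))=\int_t^TK(t,r)\,\nabla m_r(x(r))\,dw_r .$$
By Itô's isometry,
$$\|\bar a\|^2-\|m/\ell\|^2=\int_0^T\mathbb E|\nabla m_r|^2\int_0^r\frac{K(t,r)^2}{\ell(t)^2}\,dt\,dr .$$
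We have $\partial_t(K^2/\ell)=(2-\ell')K^2/\ell^2$. Also $K(t,r)\le(\ell(t)/\ell(r))^{1/\eta}$, because $\ell'\le\eta$. Thus $K^2/\ell\to0$ as $t\to0$, and the inner integral is at least $1/((2+\eta)\ell(r))$.

Two integrations by parts give
$$\mathbb E(\delta m_t)^2=\mathbb E\operatorname{tr}\big((\nabla m_t)^2\big)-\mathbb E\big[m_t^{\mathsf T}\nabla^2\log p_t\,m_t\big]\le\mathbb E|\nabla m_t|^2+L(t)\,\mathbb E|m_t|^2 .$$
The identity extends from $C_c^\infty$ to $C_b^1$ by cutoff and mollification, since $\nabla\log p_t\in L^2(p_t)$. Therefore
$$\|\delta m/\sqrt\ell\|^2\le(2+\eta)\big(\|\bar a\|^2-\|m/\ell\|^2\big)+\eta\|m/\ell\|^2\le\tfrac94\|\bar a\|^2 .$$
The general case follows by density, using (a) and the closedness of $\delta$. ∎

*Proof of Corollary 1.* Assume the right side is finite, and take $a=\nabla\psi$ in Lemma 1. Integrating by parts, with a cutoff applied to $\psi_t$,
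$$\tfrac78\|\bar a\|^2\le\langle\nabla\psi,m/\ell\rangle=\langle\psi/\sqrt\ell,\ \delta m/\sqrt\ell\rangle\le\tfrac32\|\psi/\sqrt\ell\|\,\|\bar a\| .$$
With Lemma 1(a) applied to $\tilde e-\nabla\psi$, this gives
$$\sqrt{2\mathcal J_{\rm avg}(\tilde e)}\le\tfrac87\|\tilde e-\nabla\psi\|+\tfrac{12}7\|\psi/\sqrt\ell\|.$$
Cauchy–Schwarz finishes the proof. ∎

### A.2 Constructing a bounded corrector

From here on we use the generative time $\tau=T-t$. Put $\mu_\tau=p_{T-\tau}$ and $\nu_\tau=q_{T-\tau}$, and re-index all other quantities by $\tau$. The true process $X$ has drift $b$, generator $\mathcal G=b\cdot\nabla+\frac12\Delta$ and transition operators $P_{\sigma\tau}$. The model has drift $b+e$.

Let the damping rate $\kappa$ be either $0$ or $1/\ell$, and put $K_{\sigma\tau}=\exp(-\int_\sigma^\tau\kappa)$. Below, $S<T$ is arbitrary, and $S=T$ is allowed when $\kappa=0$. For a square-integrable, progressively measurable process $\xi$, define a scalar field by
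$$(\mathcal R\xi)_\tau(X_\tau)=\mathbb E\Big[\int_0^\tau K_{\sigma\tau}\,\xi_\sigma\cdot dW_\sigma\ \Big|\ X_\tau\Big].$$
It has mean zero. Itô's isometry and (F1) give, for $\phi\in C_c^\infty$,
$$\|(\mathcal R\xi)_\tau\|_2^2\le\int_0^\tau K_{\sigma\tau}^2\,\mathbb E|\xi_\sigma|^2d\sigma,\tag{3}$$
$$\mathbb E[(\mathcal R\xi)_\tau\,\phi]=\int_0^\tau K_{\sigma\tau}\,\mathbb E[\xi_\sigma\cdot\nabla P_{\sigma\tau}\phi(X_\sigma)]\,d\sigma.\tag{4}$$
By (4), $\mathcal R\xi$ depends only on the field $\mathbb E[\xi_\sigma\mid X_\sigma]$. It vanishes when this field is solenoidal, as one sees by applying a cutoff to $P_{\sigma\tau}\phi\in C_b^1$.

For $j\in\mathcal H$ and $u=\mathcal Rj$, Itô's product rule gives
$$\mathbb E[u_\tau\phi]=\int_0^\tau\mathbb E[u\,\mathcal G\phi+j\cdot\nabla\phi-\kappa u\phi]\,d\sigma,\qquad\tau\le S.\tag{5}$$
The next lemma writes the damping term as a small flux.

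**Lemma 2.** *Let $\kappa=1/\ell$, $j\in\mathcal H$, $u=\mathcal Rj$ and $Z=\frac{1-\eta/2}{1-3\eta/2}\|\bar j\|$. There is a field $n$ such that*
$$\kappa u=\delta n,\qquad\|n\|\le Z,\qquad\|u/\sqrt\ell\|\le\tfrac32Z .$$

*Proof.* Let $J$ be the Jacobian in (F1) for $X$. Put
$$\Xi_\tau=\int_0^\tau K_{\sigma\tau}J_{\sigma\tau}\,j_\sigma(X_\sigma)\,d\sigma,\qquad n_\tau(X_\tau)=\mathbb E[\Xi_\tau\mid X_\tau]/\ell_\tau .$$
By (4) and (F1), $\mathbb E[u_\tau\phi]=\mathbb E[\Xi_\tau\cdot\nabla\phi(X_\tau)]$, which says that $u=\delta(\ell n)$. Since $J$ is bounded, Lemma 1(a) applied to the scalar field $|j|$ shows that $\|n\|<\infty$.

We have $\Xi'=-\kappa\Xi+\nabla b\,\Xi+j$, so
$$\Xi_\tau=\int_0^\tau K_{\sigma\tau}(j+\nabla b\,\Xi)_\sigma\,d\sigma.$$
The Markov property gives $\mathbb E[\Xi_\sigma\mid X_\sigma,X_\tau]=\ell_\sigma n_\sigma(X_\sigma)$. Hence $n_\tau(X_\tau)=\mathbb E[\bar a_\tau\mid X_\tau]$ for the field $a=j+\ell\,\nabla b\,n$.

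It follows that $\|n\|\le\|\bar a\|$. Since $\ell L\le\eta$, Lemma 1(a) gives
$$\|\bar a\|\le\|\bar j\|+\frac{\eta}{1-\eta/2}\|\bar a\| .$$
Thus $\|\bar a\|\le Z$. Lemma 1(b) with $m=\ell n$ gives the last claim. ∎

For $0<c\le1/2$, define the cutoff $\chi(y)=\min\{1,(2-2|y|/c)_+\}$. It equals $1$ on $[-c/2,c/2]$, and $0\le1-\chi(y)\le|y|/c$.

**Lemma 3.** *Suppose $|a_\tau|\le M_\tau$ with $\int_0^SM_\tau^2d\tau<\infty$. The equation $u=\mathcal R(\chi(u)a)$ has a unique solution on $[0,S]$, and $|u|\le c$.*

*Proof.* The function $\chi$ is bounded and Lipschitz. By (3), Picard iteration converges in $L^2(\mu_\tau)$ uniformly in $\tau$, and Grönwall's inequality gives uniqueness.

Fix a sign and put $y=1\pm u/c$. Since $\chi(u)\le2|y|$, we can write $\pm\chi(u)a/c=y\beta$ for a field with $|\beta|\le2M/c$. Then $y=1+\mathcal R(y\beta)$.

Now consider the linear SDE
$$dY=\kappa(1-Y)\,d\tau+Y\beta(X)\cdot dW,\qquad Y_0=1.$$
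Its solution is positive by variation of constants, and is bounded in $L^2$ on $[0,S]$. It satisfies $Y_\tau=1+\int_0^\tau K_{\sigma\tau}Y_\sigma\beta_\sigma\cdot dW_\sigma$. By (4), the field $\mathbb E[Y_\tau\mid X_\tau]$ therefore solves the same linear equation as $y$. The two agree by (3) and Grönwall's inequality. So $y\ge0$ for both signs. ∎

**Lemma 4.** *Let $u$ have mean zero at each time, with $|u|\le c<1$. Let $F\in\mathcal H$, and suppose that*
$$\mathbb E[u_\tau\phi]=\int_0^\tau\mathbb E[u\,\mathcal G\phi+F\cdot\nabla\phi]\,d\sigma$$
*for all $\tau\le S$ and $\phi\in C_c^\infty$. Then*
$$D_{\rm KL}\big((1+u_S)\mu_S\,\|\,\nu_S\big)\le D_{\rm KL}(p_T\|\pi)+\frac1{2(1-c)}\int_0^S\mathbb E|(1+u)e-F|^2d\tau .$$

*Proof.* The probability measures $(1+u_\tau)\mu_\tau$ start at $\mu_0=p_T$ and are weakly continuous. They solve the Fokker–Planck equation with the integrable drift $b+F/(1+u)$. Let $Y$ be the process given by (F2), with Brownian motion $W'$, and put
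$$V=W'+\int_0^\cdot\Big(\frac F{1+u}-e\Big)(Y_\sigma)\,d\sigma .$$
Then $Y=Y_0+\int_0^\cdot(b+e)(Y_\sigma)\,d\sigma+V$.

Since $b+e$ is Lipschitz, $Y_S$ is a continuous function of $(Y_0,V)$. The same function maps the product of $\pi$ and Wiener measure to $\nu_S$. Apply data processing, the chain rule, and (F3) conditionally on $Y_0$. The cost of the drift is
$$\frac12\int_0^S\mathbb E_{\mu_\tau}\frac{|F-(1+u)e|^2}{1+u}\,d\tau,$$
and $1+u\ge1-c$. ∎

### A.3 Proof of Theorem 1

Take $\kappa=1/\ell$ and $c=\eta$. Let $e^\circ$ be the pointwise projection of $e$ onto the ball of radius $\eta^2/\sqrt\ell$. Put
$$A=\sqrt{2\mathcal J_{\rm avg}(\tilde e)},\qquad U=\|e-e^\circ\|=\sqrt{2\mathcal J_{\rm tail}} .$$

Lemma 3, applied for every $S<T$, gives a field $u$ on $[0,T)$ with $|u|\le\eta$ and $u=\mathcal Rj$, where $j=\chi(u)e^\circ$. We have $j\in\mathcal H$ because $|j|\le|e|$. The remainder $d=e-j$ and the product $ue$ satisfy
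$$|d|\le|e-e^\circ|+\frac{\eta|u|}{\sqrt\ell},\qquad|ue|\le\eta\Big(|e-e^\circ|+\frac{\eta|u|}{\sqrt\ell}\Big).\tag{6}$$

Since $e-\tilde e$ is solenoidal, we also have $u=\mathcal R(\tilde e-d)$. Let $n$ and $Z<\infty$ be given by Lemma 2 for the field $\tilde e-d$. By Lemma 1(a) and (6),
$$(1-\tfrac32\eta)Z\le A+\|d\|\le A+U+\tfrac32\eta Z,$$
so $Z\le(A+U)/(1-3\eta)$.

By (5) and $\kappa u=\delta n$, Lemma 4 applies with $F=j-n$. Here $(1+u)e-F=ue+d+n$. Using (6) and $\frac32(1+\eta)\le2$,
$$\|ue+d+n\|\le(1+\eta)\big(U+\tfrac32\eta Z\big)+Z\le\frac{1+2\eta}{1-3\eta}(A+2U).$$
Thus $D_{\rm KL}((1+u_S)\mu_S\|\nu_S)$ is at most the right side of (2) for every $S<T$.

Finally, $\ell_\tau\le\eta(T-\tau)$, so $K_{\sigma S}\to0$ as $S\to T$. By (3) and dominated convergence, $\|u_S\|_2\to0$. Hence $(1+u_S)\mu_S\to p$ and $\nu_S\to p_\theta^{\rm SDE}$ weakly. Joint lower semicontinuity of the KL divergence gives (2). ∎

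### A.4 Proof of Theorem 2

Take $\kappa=0$. Integrating by parts in (4),
$$\mathbb E[(\mathcal Re)_\tau\phi]=\int_0^\tau\mathbb E[\delta e_\sigma(X_\sigma)\,\phi(X_\tau)]\,d\sigma,$$
so $v=\mathcal Re=\mathcal R\Pi e$. By (3), $\mathcal J_{\rm lin}\le\mathcal J_{\rm grad}$.

**Lemma 5.** *Let $j\in\mathcal H$ and $y=\mathcal Rj$. Let $\Phi$ be convex and $C^2$, with $\Phi(0)=0$ and $\Phi''$ bounded. Then*
$$\mathbb E\,\Phi(y_\tau)\le\frac12\int_0^\tau\mathbb E[\Phi''(y_\sigma)|j_\sigma|^2]\,d\sigma .$$

*Proof.* For $\alpha\le\sigma$, put $Y_{\alpha\sigma}=y_\alpha(X_\alpha)+\int_\alpha^\sigma j\cdot dW$. By the Markov property, $y_\sigma(X_\sigma)=\mathbb E[Y_{\alpha\sigma}\mid X_\sigma]$. Jensen's inequality and Itô's formula give, for $\alpha<\alpha'$,
$$\mathbb E\,\Phi(y_{\alpha'})\le\mathbb E\,\Phi(y_\alpha)+\frac12\int_\alpha^{\alpha'}\mathbb E[\Phi''(Y_{\alpha\sigma})|j_\sigma|^2]\,d\sigma.\tag{7}$$
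Moreover,
$$\mathbb E|Y_{\alpha\sigma}-y_\sigma(X_\sigma)|^2=Q(\sigma)-Q(\alpha),\qquad Q(\sigma)=\int_0^\sigma\mathbb E|j|^2-\|y_\sigma\|_2^2 .$$
So $Q$ is nondecreasing, and hence continuous outside a countable set. For almost every $\sigma$, it follows that $Y_{\alpha\sigma}\to y_\sigma(X_\sigma)$ in $L^2$ as $\alpha\uparrow\sigma$. Sum (7) over partitions of $[0,\tau]$ with vanishing mesh, and use dominated convergence. ∎

Let $u=\mathcal R(\chi(u)e)$ be given by Lemma 3 with $c=1/2$. Then $|u|\le1/2$ and $1-\chi(u)\le2|u|$. Also, $\chi(u)\ne1$ only when $|u|>1/4$.

Let $\Phi$ be the even function with $\Phi(0)=0$ and $\Phi''(y)=(1-8|y|)_+$. It satisfies $\Phi(y)\ge y^2/3$ for $|y|\le1/8$, and $\Phi(y)\ge|y|/24$ otherwise. So $\min\{y^2,1\}\le24\Phi(y)$. Since $|u|\le1/2$, every real $y$ satisfies
$$u^2\le2\min\{y^2,1\}+48\,\Phi(u-y).\tag{8}$$

**Upper bound in (a).** We have $u-v=\mathcal R((\chi(u)-1)e)$. If both $\Phi''(u-v)$ and $\chi(u)-1$ are nonzero, then $|v|>1/8$. Lemma 5 and Chebyshev's inequality give $\mathbb E\,\Phi(u_\tau-v_\tau)\le32B\|v\|_*^2$. By (8),
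$$\|u\|_*^2\le C(1+B)\|v\|_*^2.\tag{9}$$

By (5), Lemma 4 applies with $F=\chi(u)e$. Since $|(1+u)e-F|\le3M|u|$,
$$D_{\rm KL}\big((1+u_\tau)\mu_\tau\|\nu_\tau\big)\le D_{\rm KL}(p_T\|\pi)+9B\|u\|_*^2.\tag{10}$$

It remains to remove the factor $1+u_\tau$. The nonnegative function $\varphi(y)=y-1-\log y$ satisfies
$$\varphi((1+u)y)+\varphi((1-u)y)=2\varphi(y)-\log(1-u^2).$$
Hence $\varphi((1+u)y)\le4(1+u)\varphi(y)+2u^2$. Take $y=\nu_\tau/((1+u_\tau)\mu_\tau)$ and integrate against $\mu_\tau$ to obtain
$$D_{\rm KL}(\mu_\tau\|\nu_\tau)\le4D_{\rm KL}\big((1+u_\tau)\mu_\tau\|\nu_\tau\big)+2\|u\|_*^2 .$$
Together with (9) and (10), this proves the upper bound.

**Lower bound in (a).** Let $\nu'_\tau$ be the marginals of the model started from $p_T$. Let $\mathcal E$ be the stochastic exponential of $\int e\cdot dW$. Because $B<\infty$, all its positive and negative moments are bounded on $[0,T]$. By Girsanov's theorem and (4), the field $z=\nu'/\mu-1$ satisfies
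$$1+z_\tau(X_\tau)=\mathbb E[\mathcal E_\tau\mid X_\tau],\qquad z=\mathcal R((1+z)e).\tag{11}$$

The Hellinger distance $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2(dx)}$ contracts under Markov kernels and satisfies $H^2\le D_{\rm KL}$. Therefore
$$H(\mu_\tau,\nu'_\tau)\le H(\mu_\tau,\nu_\tau)+H(\pi,p_T)\le2\sqrt{D_{\max}} .$$
Since $\min\{z^2,1\}\le6(\sqrt{1+z}-1)^2$, we obtain $\mathbb E\min\{z_\tau^2,1\}\le24D_{\max}$.

Now $u-z=\mathcal R((\chi(u)-1-z)e)$. Where $\Phi''(u-z)\ne0$, we have $|z|\le5/8$, and $\chi(u)\ne1$ forces $|z|>1/8$. On this set, therefore,
$$|\chi(u)-1-z|\le9\min\{|z|,1\}.$$
Lemma 5 gives $\mathbb E\,\Phi(u_\tau-z_\tau)\le CBD_{\max}$. By (8), $\|u\|_*^2\le C(1+B)D_{\max}$.

Finally, (3) applied to $v-u=\mathcal R((1-\chi(u))e)$ gives $\|v\|_*\le(1+2\sqrt B)\|u\|_*$. Thus $\mathcal J_{\rm lin}\le C(1+B)^2D_{\max}$. By definition, $D_{\rm KL}(p_T\|\pi)\le D_{\max}$ as well.

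**Part (b).** Here $\nu'=\nu$. By (11) and (3), $\|z-v\|_*\le\sqrt B\|z\|_*$. Since $B\le1/6$, this gives $\|z\|_*\le2\|v\|_*$ and
$$\tfrac12\big|\|z_\tau\|_2^2-\|v_\tau\|_2^2\big|\le3\sqrt B\|v\|_*^2.\tag{12}$$

Let $\Psi(z)=z^4/(1+z)$ on $(-1,\infty)$. With $h=1+z$,
$$0\le\tfrac12h^2\Psi''(z)=\frac{z^2(3h^2+2h+1)}h\le3\Psi(z)+8z^2 .$$
Lemma 5 extends to $\Psi$: multiply $\Psi''$ by increasing continuous cutoffs, integrate twice from $0$, and use monotone convergence. The quantity $\Lambda=\sup_\tau\mathbb E\,\Psi(z_\tau)$ is finite by (11) and Jensen's inequality. Hence $\Lambda\le B(3\Lambda+8\|z\|_*^2)$, and so $\Lambda\le16B\|z\|_*^2$.

Using $|\log h|\le|h-1|/\sqrt h$,
$$\Big|\varphi(1+z)-\frac{z^2}2\Big|=\Big|\int_0^z\frac{s^2\,ds}{1+s}\Big|\le z^2|\log(1+z)|\le|z|\sqrt{\Psi(z)} .$$
By Cauchy–Schwarz,
$$\Big|D_{\rm KL}(\mu_\tau\|\nu_\tau)-\tfrac12\|z_\tau\|_2^2\Big|\le4\sqrt B\|z\|_*^2\le16\sqrt B\|v\|_*^2 .$$
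Adding (12) and using $\|v\|_*^2=2\mathcal J_{\rm lin}$ proves (b). ∎

### A.5 Proof of Theorem 3

**The losses.** Here $p_t=p$ and $L=3/2$, so $\ell$ is an $\eta$-window, and $\ell=\ell_0$ for $t\in[1,2]$. Write $\Theta=kx+k^2t/2$. Corollary 1 with $\psi_t=(M/k)\sin\Theta\,\mathbf 1_{[1,2]}(t)$ gives the bound on $\mathcal J_{\rm avg}$.

In one dimension a solenoidal field is a multiple of $1/p$, and it is square-integrable only if it vanishes. Thus $\mathcal J_{\rm grad}=\mathcal J_{\rm SM}$. The limit $M^2/4$ follows from $\mathbb E\cos^2\Theta\to1/2$.

For $t\in[1,2]$ we have $\delta e=Mk\sin\Theta+Mx\cos\Theta$. Given $x(t)=x$, the variable $x(s)$ is Gaussian, with mean at most $|x|$ in absolute value and variance in $[(s-t)/3,1]$. The Gaussian characteristic function gives
$$|v_t(x)|\le M(2k+|x|)\int_0^\infty\exp(-k^2r/6)\,dr=\frac{6M(2k+|x|)}{k^2},$$
which proves the bound on $\mathcal J_{\rm lin}$.

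**The divergence.** In generative time the model is
$$dY=\big(-Y/2+M\cos\Theta\,\mathbf 1_{\tau\le1}\big)d\tau+dW,\qquad\Theta=kY+k^2(2-\tau)/2 .$$
All moments of $Y$ are bounded uniformly in $k$.

Fix $\tau\le2$. For a real smooth function $G(x,\sigma)$ whose derivatives of all orders grow at most polynomially, put
$$I_n[G]=\int_0^{\tau\wedge1}\mathbb E[G(Y_\sigma,\sigma)\exp(in\Theta_\sigma)]\,d\sigma .$$
Itô's formula for $G\exp(in\Theta)$ gives, uniformly in $\tau$,
$$\frac{k^2}2(n^2+in)I_n[G]=ink\Big(I_n[\partial_xG-xG/2]+\frac M2I_{n+1}[G]+\frac M2I_{n-1}[G]\Big)+O(1).$$
Hence $I_1[G]$ and $I_2[G]$ are $O(1/k)$ for every such $G$. Substituting this back into the case $n=1$ gives
$$\operatorname{Re}I_1[G]=\frac M{2k}I_0[G]+O(k^{-2}).\tag{13}$$

Let $\phi$ be smooth with polynomially bounded derivatives. Itô's formula for $P_{\sigma\tau}\phi(Y_\sigma)$ gives
$$\mathbb E\,\phi(Y_\tau)-\int\phi\,dp=M\operatorname{Re}I_1[\partial_xP_{\sigma\tau}\phi].\tag{14}$$
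In particular $\mathbb E\,\phi(Y_\tau)\to\int\phi\,dp$ uniformly in $\tau$. This also justifies the statement about variances in Section 5.

Take $\phi=\sin$ and $\tau=2$. With $a=\exp(\sigma/2-1)$,
$$G=\partial_xP_{\sigma2}\sin=a\exp\big(-(1-a^2)/2\big)\cos(ax).$$
By (14), $\mathbb E\cos(aY_\sigma)\to\exp(-a^2/2)$. Therefore $I_0[G]\to2\gamma$, where $\gamma=\exp(-1)-\exp(-3/2)>0.144$.

By (13) and (14), $k\,\mathbb E\sin Y_2\to\gamma M^2$, while $\int\sin\,dp=0$. Pinsker's inequality now gives
$$\liminf_{k\to\infty}k^2D_{\rm KL}(p\|p_\theta^{\rm SDE})\ge\frac{\gamma^2M^4}2>\frac{M^4}{100}.\qquad∎$$
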